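# Sharp Triangle and Pentagon Inequalities for Kernel Dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative dependency tests ask whether a weighted sum of pairwise values of the Hilbert-Schmidt Independence Criterion (HSIC) is positive. We ask for which weights this can happen at all, and prove two sharp inequalities that hold for every kernel. The first, a *triangle inequality*, states that along any stationary process the arccosine of the square root of normalized HSIC is a pseudometric. At three time points, distance autocorrelation therefore obeys exactly the constraints of a nonnegative ordinary autocorrelation. This fails at four time points, and it fails without stationarity. The second, a *pentagon inequality*, states that the HSIC values of any five variables satisfy $2\sum_i H_{i,i+1}\le\sum_i H_{ii}+(1+\sqrt5)\sum_i H_{i,i+2}$, with an optimal constant. It settles the question for all cyclically symmetric weights on five variables. As a statement about matrices, it is a sharp noncommutative version of Horn's inequality, and it shows that the circulant section of the $5\times5$ completely positive semidefinite cone is a hexagon. We determine all matrices that give equality. Both inequalities remain sharp for distance covariance and for the Gaussian kernel with the median heuristic.

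## 1 Introduction

This article takes up a question raised by the relative dependency test of Bounliphone et al. (2016). In its general form (their Section 3.4), the test takes $n$ variables and weights $v_{ij}$, and decides between

$$\mathcal H_0:\ \sum_{i,j}v_{ij}H_{ij}\le0\qquad\text{and}\qquad\mathcal H_1:\ \sum_{i,j}v_{ij}H_{ij}>0,\tag{1}$$

where $H_{ij}$ is the HSIC (Gretton et al., 2005) between variables $i$ and $j$. For some weights no distribution satisfies $\mathcal H_1$, so every rejection is an error. Some of these weights are easy to recognize, because the matrix $H$ is positive semidefinite and has nonnegative entries. We find constraints beyond these two in two settings, by a common method.

The first setting is a stationary process, where the source and the targets are observations at different times. Normalized HSIC is known as centered kernel alignment (Cortes et al., 2012). For a distance-induced kernel its square root is the distance correlation (Székely et al., 2007; Sejdinovic et al., 2013), which Zhou (2012) and Davis et al. (2018) study as a function of the lag. The arccosine of the alignment satisfies the triangle inequality (Williams et al., 2021), as a consequence of positive semidefiniteness. We prove the stronger statement that, under stationarity, the arccosine of its *square root* does. For example, an alignment of $0.7$ at lag one forces an alignment of at least $0.16$ at lag two, where the earlier inequality gives nothing. The same angle appears in the quantum speed limits of Campaioli et al. (2018), for density matrices with a common spectrum. We show that a common spectrum alone does not imply the triangle inequality.

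The second setting is that of five arbitrary variables. An HSIC matrix is a Gram matrix of positive operators, so it lies in the closure of the completely positive semidefinite cone of Laurent and Piovesan (2015). For $n\le4$ the two easy constraints describe this cone (Maxfield and Minc, 1962). For $n=5$, Gram matrices of nonnegative vectors also satisfy Horn's inequality (Hall and Newman, 1963), which is

$$2\sum_iH_{i,i+1}\le\sum_iH_{ii}+2c\sum_iH_{i,i+2}\tag{2}$$

with $c=1$ and indices modulo 5. Gram matrices of positive semidefinite matrices can violate it (Fawzi et al., 2015). Some further constraint must nevertheless hold: building on Frenkel and Weiner (2014), Laurent and Piovesan found a nonnegative positive semidefinite $5\times5$ matrix outside the closure of the cone. They also treated Gram matrices with all $H_{i,i+2}=0$. These arguments use exact orthogonality and do not produce a separating inequality. We prove that (2) holds on the whole cone if and only if $c$ is at least the golden ratio. To our knowledge, this is the first explicit linear inequality for the $5\times5$ cone that does not follow from the two easy constraints. It determines the circulant section of the cone, whose commutative counterpart is described by Gulati et al. (2025).

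Section 2 states the two problems and reduces them to problems about matrices. Sections 3 and 4 prove the triangle and pentagon inequalities. Section 5 makes a comparison with the Maximum Mean Discrepancy (MMD), and Section 6 gives the examples that establish sharpness. The Appendix contains the trace identities used in Section 4 and the cases of equality.

## 2 Motivation and Background Material

Let $x_i$ be random variables on a common probability space. Each has a measurable kernel $k_i$ with a separable reproducing kernel Hilbert space $\mathcal F_i$, and $\mathbb E\,k_i(x_i,x_i)<\infty$. We write $C_{ij}$ for the cross-covariance operator of $x_i$ and $x_j$, and $H_{ij}=\|C_{ij}\|_{HS}^2$.

**Problem 1 (Three times).** In a stationary process, which triples of dependencies can occur between a source and two targets?

**Problem 2 (Five variables).** For which cyclically symmetric weights on five variables is the alternative in (1) empty?

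The three lemmas in this section are elementary tools. Matrices are real throughout, and "psd" means symmetric positive semidefinite.

### 2.1 HSIC as an inner product of positive operators

The following representation is the kernel form of the one behind the RV coefficient (Escoufier, 1973).

**Lemma 1.** There are positive trace-class operators $A_i$ with $H_{ij}=\operatorname{Tr}(A_iA_j)$. For finitely many variables, $H$ is a limit of matrices $(\operatorname{Tr}(B_iB_j))_{ij}$ in which the $B_i$ are psd matrices of a common finite size.

*Proof.* Define $F_i:\mathcal F_i\to L^2(\mathbb P)$ by $F_if=f(x_i)-\mathbb Ef(x_i)$. Then $\|F_i\|_{HS}^2\le\mathbb E\,k_i(x_i,x_i)$ and $C_{ij}=F_i^*F_j$, so we can take $A_i=F_iF_i^*$. Let $\Pi$ run through finite-rank orthogonal projections that increase to the projection onto the closed span of the ranges of the $A_i$. Then $\Pi A_i\Pi\to A_i$ in Hilbert-Schmidt norm. ∎

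### 2.2 From the linear kernel to radial kernels

For random vectors $\xi_i$ and the linear kernel, $H_{ij}=\|\operatorname{Cov}(\xi_i,\xi_j)\|_{HS}^2$. We build our examples in this case. They transfer to other kernels because radial kernels are nearly linear in high dimension, as in El Karoui (2010) and Zhu et al. (2020).

Consider $k(x,x')=\psi(\|x-x'\|^2/\sigma^2)$, where $\psi$ is continuous on $[0,\infty)$, continuously differentiable near $1$, and $\psi'(1)\neq0$. The bandwidth $\sigma$ is either $1$ or the population median of $\|x-x'\|$ for the variable concerned. This covers the Gaussian and Laplace kernels. It also covers squared distance covariance, with $\psi(t)=-\sqrt t$, since HSIC depends only on the doubly centered kernel.

**Lemma 2.** Let $\xi_i$ be bounded random vectors. There are random vectors $x_i^\varepsilon$ whose HSIC values for the kernel $k$ satisfy, as $\varepsilon\to0$,

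$$H_{ij}=4\psi'(1)^2\varepsilon^4\left(\|\operatorname{Cov}(\xi_i,\xi_j)\|_{HS}^2+o(1)\right).$$

If $(\xi_i)$ is stationary, so is $(x_i^\varepsilon)$.

*Proof.* We may assume $\mathbb E\xi_i=0$. Let the $J_i$ be independent of each other and of $\xi$, and uniform on the standard basis of $\mathbb R^L$, where $L=\lceil\varepsilon^{-5}\rceil$. Put $x_i^\varepsilon=(\varepsilon\xi_i,J_i/\sqrt2)$. With primes marking an independent copy,

$$\|x_i^\varepsilon-x_i^{\varepsilon\prime}\|^2=\varepsilon^2\|\xi_i-\xi_i'\|^2+\mathbf 1\{J_i\ne J_i'\}.$$

Hence $\sigma^2=1+O(\varepsilon^2)$. The event $J_i=J_i'$ has probability at most $\varepsilon^5$, so

$$k(x_i^\varepsilon,x_i^{\varepsilon\prime})=\psi(\sigma^{-2})+\psi'(1)\varepsilon^2\|\xi_i-\xi_i'\|^2+o(\varepsilon^2)\quad\text{in }L^2(\mathbb P\otimes\mathbb P).$$

Double centering is an orthogonal projection of this space. It maps the right side to $-2\psi'(1)\varepsilon^2\langle\xi_i,\xi_i'\rangle+o(\varepsilon^2)$. Finally, $H_{ij}$ is the inner product of the two centered kernels. ∎

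### 2.3 Extremal configurations

**Lemma 3.** Let $M$ be a symmetric matrix with $\sum_{i,j}M_{ij}\operatorname{Tr}(B_iB_j)\ge0$ for all psd matrices $B_i$ of size $D$. Suppose that equality holds at $(A_i)$, and put $N_i=\sum_jM_{ij}A_j$. Then $A_iN_i=0$ for every $i$.

*Proof.* Replacing $A_i$ by $A_i+\varepsilon B$, with $B$ psd and $\varepsilon>0$, changes the form by $2\varepsilon\operatorname{Tr}(BN_i)+O(\varepsilon^2)$. Thus $N_i$ is psd. The nonnegative numbers $\operatorname{Tr}(A_iN_i)$ sum to zero, so each vanishes, and hence $A_iN_i=0$. ∎

This is ordinary complementary slackness. Dykema et al. (2019) use first-order conditions of a similar kind for extremal projections. In both of our proofs we multiply $A_iN_i=0$ by further matrices and take traces. This replaces a quadratic problem by one of degree three or four, where more inequalities are available.

## 3 A triangle inequality for dependency

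Let $(x_g)_{g\in\Gamma}$ be a stationary family indexed by an abelian group, such as $\mathbb Z$ or $\mathbb R^p$, with the same kernel at every index. Write $H(g)$ for the HSIC between $x_0$ and $x_g$, so that $H(-g)=H(g)$. Assume $H(0)>0$, and define

$$R(g)=\sqrt{H(g)/H(0)},\qquad\theta(g)=\arccos R(g)\in[0,\pi/2].$$

For distance covariance, $R$ is the distance autocorrelation function.

**Theorem 4 (Triangle inequality).** For all $s,t\in\Gamma$,

$$\theta(s+t)\le\theta(s)+\theta(t).\tag{3}$$

Conversely, take $\Gamma=\mathbb Z^2$, $s=(1,0)$ and $t=(0,1)$. Every triple in $[0,\pi/2]^3$ that satisfies the three triangle inequalities equals $(\theta(s),\theta(t),\theta(s+t))$ for some stationary family with the linear kernel. It is a limit of such triples for each kernel of Section 2.2.

**Remark 5.** Three angles in $[0,\pi/2]$ satisfy the triangle inequalities exactly when they are the sides of a possibly degenerate spherical triangle. So (3) says that every $3\times3$ matrix $(R(g_i-g_j))_{ij}$ is psd.

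Let $K$ be the compact set of points $(\cos^2\theta_1,\cos^2\theta_2,\cos^2\theta_3)$ with $\theta_j\in[0,\pi/2]$ and $\theta_3\le\theta_1+\theta_2$. The proof rests on two lemmas.

**Lemma 6.** The set $K$ is convex.

*Proof.* We claim that $y\in[0,1]^3$ lies in $K$ if and only if some $3\times3$ correlation matrix $Z$ satisfies

$$Z_{12}\ge2y_1-1,\qquad Z_{23}\ge2y_2-1,\qquad Z_{13}\le2y_3-1.$$

This condition defines a convex set. Write $2y_j-1=\cos2\theta_j$. If $Z$ exists, the triangle inequality on the sphere gives $2\theta_3\le2\theta_1+2\theta_2$. Conversely, if $y\in K$, write $\theta_3=\theta_1'+\theta_2'$ with $0\le\theta_j'\le\theta_j$. Let $Z$ be the Gram matrix of the unit vectors in the plane at angles $0$, $2\theta_1'$ and $2\theta_3$. ∎

**Lemma 7 (Cubic version).** Let $G$ be a finite abelian group, let $h_1+h_2+h_3=0$ in $G$, and let $(A_g)_{g\in G}$ be psd matrices, not all zero. Put $T=2\sum_g\operatorname{Tr}A_g^3$ and

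$$y_j=\frac1T\sum_{g\in G}\ \sum_{\epsilon=\pm1}\operatorname{Tr}(A_g^2A_{g+\epsilon h_j}).$$

Then $y\in K$.

*Proof.* On families of matrices indexed by $(g,\epsilon)$, use the inner product $\langle X,Y\rangle=T^{-1}\sum_{g,\epsilon}\operatorname{Tr}(X_{g,\epsilon}^\top Y_{g,\epsilon})$. Consider the families

$$u_0=(A_g^{3/2}),\qquad u_j^\pm=(A_{g\pm\epsilon h_j}A_g^{1/2}).$$

We have $\|u_0\|=1$ and $\langle u_0,u_j^\pm\rangle=y_j$. Shifting the index $g$ gives $\|u_j^\pm\|^2=y_j$. Hence $y_j^2\le y_j$, and we may write $y_j=\cos^2\theta_j$ with $\theta_j\in[0,\pi/2]$. The component of $u_j^\pm$ orthogonal to $u_0$ has norm $\cos\theta_j\sin\theta_j$.

The trace of a product of three symmetric matrices does not depend on their order. For $j\ne k$ it follows that

$$T\langle u_j^+,u_k^-\rangle=\sum_g\operatorname{Tr}(A_{g-h_k}A_gA_{g+h_j})+\sum_g\operatorname{Tr}(A_{g-h_j}A_gA_{g+h_k}).$$

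The two sums run over the triangles in $G$ with steps $h_1,h_2,h_3$, one sum for each cyclic order of the steps. Their total is therefore the same for all pairs $j\ne k$. Call it $T\Delta$. The Cauchy-Schwarz inequality for the components orthogonal to $u_0$ gives

$$\cos\theta_j\cos\theta_k\cos(\theta_j+\theta_k)\le\Delta\le\cos\theta_j\cos\theta_k\cos(\theta_j-\theta_k).$$

If $\theta_1+\theta_2\ge\pi/2$, there is nothing to prove. Otherwise, compare the lower bound for the pair $(1,2)$ with the upper bound for $(1,3)$, and divide by $\cos\theta_1>0$:

$$\cos\theta_2\cos(\theta_1+\theta_2)\le\cos\theta_3\cos(\theta_3-\theta_1).$$

Equivalently, $\cos(\theta_1+2\theta_2)\le\cos(2\theta_3-\theta_1)$. Both $\theta_1+2\theta_2$ and $|2\theta_3-\theta_1|$ lie in $[0,\pi]$. Thus $2\theta_3-\theta_1\le\theta_1+2\theta_2$, as required. ∎

*Proof of Theorem 4.* In the setting of Lemma 7, put $f(h)=\sum_g\operatorname{Tr}(A_gA_{g+h})$. We first show that

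$$\big(f(h_1),f(h_2),f(h_3)\big)/f(0)\in K.\tag{4}$$

Suppose that (4) fails for some matrices of size $D$. By Lemma 6 there is $m\in\mathbb R^3$ such that

$$\mu:=\min\Big\{\sum_jm_jf(h_j):f(0)=1\Big\}<\min_{y\in K}m\cdot y,$$

where the first minimum is over psd families of size $D$. It is attained by compactness. Apply Lemma 3 to the form $\sum_jm_jf(h_j)-\mu f(0)$. At a minimizer we obtain $A_gN_g=0$, where

$$N_g=\tfrac12\sum_jm_j(A_{g+h_j}+A_{g-h_j})-\mu A_g.$$

The resulting identity $\sum_g\operatorname{Tr}(A_g^2N_g)=0$ reads $\mu=m\cdot y$, with $y$ as in Lemma 7. Since $y\in K$, this is a contradiction, and (4) is proved.

Now take the operators $A_g$, $g\in\Gamma$, of Lemma 1. On $G=(\mathbb Z/\ell\mathbb Z)^2$, place $A_{is+jt}$ at the point $(i,j)$ for $0\le i,j<\ell$. Let $h_1=(1,0)$, $h_2=(0,1)$ and $h_3=(-1,-1)$. Since $K$ is closed, Lemma 1 extends (4) to these operators. We have $f(0)=\ell^2H(0)$. In each $f(h_j)$, only $O(\ell)$ terms wrap around the torus, and each lies in $[0,H(0)]$. As $\ell\to\infty$, the left side of (4) therefore tends to $(H(s),H(t),H(s+t))/H(0)$. This proves (3).

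The converse is proved in Section 6.1. ∎

The theorem bounds the effect that a relative dependency test can find between a source $x_0$ and targets $x_s,x_t$.

**Corollary 8.** For every stationary family,

$$|H(s)-H(t)|\le\sqrt{H(0)\,\big(H(0)-H(t-s)\big)}\qquad\text{and}\qquad R(2s)\ge2R(s)^2-1.$$

*Proof.* By (3), $|\theta(s)-\theta(t)|\le\theta(t-s)$. Combine this with $|\cos^2\alpha-\cos^2\beta|\le|\sin(\alpha-\beta)|$ for the first bound. The second follows from $\theta(2s)\le2\theta(s)\le\pi$. ∎

## 4 A pentagon inequality for dependency

In this section indices are taken modulo 5, and no stationarity is assumed. Let $\varphi=(1+\sqrt5)/2$ and $\tau=1/\varphi=\varphi-1$. We will use

$$\varphi^2=\varphi+1,\qquad\varphi^2+\tau=2\varphi,\qquad\varphi^4-\varphi=2\varphi^2.$$

### 4.1 A sharp noncommutative Horn inequality

**Theorem 9 (Pentagon inequality).** For psd matrices $A_0,\dots,A_4$ of any common size,

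$$Q(A):=\sum_i\operatorname{Tr}\big(A_i^2-2A_iA_{i+1}+2\varphi A_iA_{i+2}\big)\ge0.\tag{5}$$

Equality holds if and only if, in some orthonormal basis, the tuple is a direct sum of nonnegative multiples of the following blocks:

* an *edge*: five scalars, of which two consecutive ones are $1$ and the others are $0$;
* the *pentagon*: $A_i$ is the projection of $\mathbb R^2$ onto the line at angle $i\pi/5$.

Consequently, any five random variables with any kernels satisfy

$$2\sum_iH_{i,i+1}\le\sum_iH_{ii}+(1+\sqrt5)\sum_iH_{i,i+2}.\tag{6}$$

The constant $1+\sqrt5$ cannot be lowered, for the linear kernel or for any kernel of Section 2.2.

**Remark 10.** The pentagon block is the example of Fawzi et al. (2015). The theorem shows that it is the worst case for (2) among matrices of all sizes. Rescaling the kernels turns (6) into a statement about the alignments $\rho_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$, which include squared distance correlations:

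$$\sum_i\rho_{i,i+1}\le\tfrac52+\varphi\sum_i\rho_{i,i+2}.$$

The proof uses traces of degree four. Define

$$[ijkl]=\sum_\pi\operatorname{Tr}\big(A_{\pi(i)}A_{\pi(j)}A_{\pi(k)}A_{\pi(l)}\big),$$

where $\pi$ runs over the ten symmetries $i\mapsto i_0\pm i$ of the pentagon. We name the following values:

$$\begin{array}{llll}
e_1=[0001],&e_2=[0011],&d_1=[0002],&d_2=[0022],\\
p_1=[0014],&p_2=[0023],&p_3=[0012],&p_4=[0013],\\
q_1=[0202],&q_2=[0203],&q_3=[0102],&q_4=[0103],\\
r_1=[1243],&r_2=[1324],&r_3=[1234].&
\end{array}$$

We also put $e=e_1+e_2$, $d=d_1+d_2$, $w=d_1-d_2$, $p=p_1+p_3$ and $q=q_1+q_2$.

**Lemma 11 (Trace inequalities).** For all psd matrices $A_i$,

$$e_1\ge e_2\ge0,\qquad d_1\ge d_2\ge0,\qquad2q_2\le q\le d_2+p_2.$$

*Proof.* The values $e_2$ and $d_2$ are sums of terms $\|A_iA_j\|_{HS}^2$. For symmetric $L$ we have

$$\operatorname{Tr}(A_iLA_jL)=\|A_i^{1/2}LA_j^{1/2}\|_{HS}^2\ge0.$$

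Take $(i,j,L)$ to be $(0,1,A_0-A_1)$, $(0,2,A_0-A_2)$ and $(0,0,A_2-A_3)$, and sum over the symmetries. The three sums are $2(e_1-e_2)$, $2(d_1-d_2)$ and $2(q_1-q_2)$. Finally, with $L=A_2+A_3$,

$$\operatorname{Tr}(A_0^2L^2)-\operatorname{Tr}(A_0LA_0L)=\tfrac12\|A_0L-LA_0\|_{HS}^2\ge0.$$

Its sum over the symmetries is $2(d_2+p_2-q)$. ∎

**Lemma 12 (Trace identities).** Suppose that $A_iN_i=0$ for all $i$, where

$$N_i=(1+\lambda)A_i-A_{i-1}-A_{i+1}+\varphi(A_{i-2}+A_{i+2}).$$

Put $\nu=(\tau-\lambda)/\varphi^2$. Then

$$\begin{aligned}
&\text{(a)}\ \ \lambda e+\tau p+2\varphi p_4=0,&&\text{(b)}\ \ \varphi^2(p_1-p_3)=(2+\lambda)(e_1-e_2),\\
&\text{(c)}\ \ 2p_3=(\varphi^2+\lambda)d+\tau(p_2+p_4),&&\text{(d)}\ \ p_2-p_4=\nu w,\\
&\text{(e)}\ \ q_4-r_1=\nu^2w,&&\text{(f)}\ \ \lambda p_4+\tau r_2+\varphi q_2=0,\\
&\text{(g)}\ \ \lambda p+\tau(q_3+r_1)+2\varphi r_2=0,&&\text{(h)}\ \ (1+\lambda)d_1+\varphi q=q_3+q_4.
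\end{aligned}$$

These identities are expansions of $\operatorname{Tr}(A_0N_0A_jA_k)=0$. Appendix A.1 lists every term.

*Proof of Theorem 9.* Fix the matrix size, and let $-\lambda$ be the minimum of $Q$ subject to $\sum_i\operatorname{Tr}A_i^2=1$. An edge has $Q=0$, so $\lambda\ge0$. The Cauchy-Schwarz inequality gives $\lambda\le1$, and hence $|\nu|\le1/4$. We must show that $\lambda=0$.

Let $A$ be a minimizer. By Lemma 3, applied to $Q+\lambda\sum_i\operatorname{Tr}A_i^2$, the hypothesis of Lemma 12 holds. Since $Q(A)\le0$, some product $A_iA_{i+1}$ is nonzero, so $e>0$. Lemma 11 and (b) give $0\le w\le d$ and $p_1\ge p_3$.

We first compute $p_4$. By (a), $p=-\varphi\lambda e-2\varphi^2p_4$. Insert $2p_3=p-(p_1-p_3)$ and (d) into (c) to obtain

$$-4\varphi p_4=(p_1-p_3)+\varphi\lambda e+(\varphi^2+\lambda)d+\tau\nu w.\tag{7}$$

In particular, $\lambda e+4\varphi p_4\le0$.

We next bound the same quantity from above. Multiply (g) by $\tau$, and substitute for $\tau p$ from (a) and for $\tau r_2$ from (f). With Lemma 11 this gives

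$$\tau^2(q_3+r_1)=2\varphi^2q_2+\lambda(\lambda e+4\varphi p_4)\le2\varphi^2q_2\le\varphi^2q.$$

Using (h), (e), this bound, Lemma 11 and (d) in turn, we get

$$\begin{aligned}
d_1\le(1+\lambda)d_1&=q_3+r_1+\nu^2w-\varphi q\\
&\le2\varphi^2q+\nu^2w\\
&\le2\varphi^2(d_2+p_4+\nu w)+\nu^2w.
\end{aligned}$$

Multiply by $2\tau$, and substitute $2d_1=d+w$ and $2d_2=d-w$:

$$-4\varphi p_4\le\varphi^2d-(2\varphi+\tau-4\varphi\nu-2\tau\nu^2)\,w.\tag{8}$$

Comparing (7) with (8) yields

$$(p_1-p_3)+\lambda(\varphi e+d)+\big[2\varphi+\tau-(4\varphi-\tau)\nu-2\tau\nu^2\big]\,w\le0.\tag{9}$$

The bracket exceeds $2$ when $|\nu|\le1/4$. All three terms of (9) are therefore nonnegative, so all three vanish. Since $e>0$, we conclude that $\lambda=0$, which proves (5).

Inequality (6) follows by Lemma 1. The cases of equality are determined in Appendix A.2, and the optimality of the constant is shown in Section 6.2. ∎

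### 4.2 All cyclically symmetric hypotheses on five variables

For a nonzero HSIC matrix of order five, put

$$a=\frac{\sum_iH_{i,i+1}}{\sum_iH_{ii}},\qquad b=\frac{\sum_iH_{i,i+2}}{\sum_iH_{ii}}.$$

**Theorem 13.** The set of attainable pairs $(a,b)$ is the hexagon with vertices

$$(0,0),\quad\left(\tfrac12,0\right),\quad\left(\tfrac{3+\sqrt5}8,\tfrac{3-\sqrt5}8\right),\quad(1,1),\quad\left(\tfrac{3-\sqrt5}8,\tfrac{3+\sqrt5}8\right),\quad\left(0,\tfrac12\right).$$

The linear kernel attains every point, and each kernel of Section 2.2 attains a dense subset. For any of these kernels, on random vectors of unrestricted dimension, the alternative

$$v_0\sum_iH_{ii}+v_1\sum_iH_{i,i+1}+v_2\sum_iH_{i,i+2}>0$$

is empty if and only if $v_0+v_1a+v_2b\le0$ at the six vertices.

*Proof.* Average $H$ over cyclic relabelings and normalize. The result is the psd circulant matrix with first row $(1,a,b,b,a)$, and $1-\varphi a+\tau b$ is one of its eigenvalues. Together with (6), this gives

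$$b\ge0,\qquad2a\le1+2\varphi b,\qquad\varphi a\le1+\tau b.$$

The relabeling $i\mapsto2i$ exchanges $a$ and $b$, and gives three more inequalities. The six half-planes intersect in the stated hexagon. Section 6.2 realizes all of its points with the linear kernel, and Lemma 2 transfers them to the other kernels. ∎

The same proof identifies the hexagon with the unit-diagonal circulant section of the $5\times5$ completely positive semidefinite cone, and of its closure. Nonnegativity and positive semidefiniteness alone would allow the point $(a,b)=(\tau,0)$, which both (3) and (6) exclude. On the group $\mathbb Z/5\mathbb Z$, Theorem 4 gives $b\ge(2a-1)^2$ for $a\ge1/2$. This parabola passes through the second and third vertices, and Theorem 9 replaces its arc by the chord.

## 5 Comparison with the Relative MMD

Bounliphone et al. (2016) derive their tests for HSIC and MMD in parallel, but the present question has a much simpler answer for MMD. Let $v$ be symmetric and put $\Lambda=\operatorname{diag}(v\mathbf 1)-v$. For distributions $\mathbb P_i$ with mean embeddings $\mu_i$,

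$$\sum_{i,j}v_{ij}\operatorname{MMD}^2(\mathbb P_i,\mathbb P_j)=2\sum_{i,j}\Lambda_{ij}\langle\mu_i,\mu_j\rangle.$$

This is never positive if $\Lambda$ is negative semidefinite. Otherwise, since $\Lambda\mathbf 1=0$, some $z\in[0,1]^n$ has $z^\top\Lambda z>0$. The mixtures $\mathbb P_i=z_i\mathbb P+(1-z_i)\mathbb P'$ then give the value $2z^\top\Lambda z\operatorname{MMD}^2(\mathbb P,\mathbb P')$, which is positive whenever the kernel distinguishes $\mathbb P$ from $\mathbb P'$. Thus the only homogeneous linear constraints on squared MMD are the classical ones for squared Euclidean distances.

## 6 Examples

All examples use the linear kernel and bounded variables, so Lemma 2 applies to them. The $\eta_i$ are independent uniform signs, and $U$ is uniform on $[0,2\pi]$.

### 6.1 Examples for the triangle inequality

**Every admissible triple occurs.** Let $\theta_1,\theta_2,\theta_3\in[0,\pi/2]$ satisfy the triangle inequalities. Then $\cos\theta_3$ lies between $\cos(\theta_1+\theta_2)$ and $\cos(\theta_1-\theta_2)$. Choose a random sign $S$, independent of $U$, with $\mathbb E\cos(\theta_1+S\theta_2)=\cos\theta_3$. The field

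$$\xi_{(i,j)}=\sqrt2\cos(U+i\theta_1+jS\theta_2)$$

is stationary with variance $1$. Its covariances at the lags $(1,0)$, $(0,1)$ and $(1,1)$ are $\cos\theta_1$, $\cos\theta_2$ and $\cos\theta_3$. Here $R$ is the absolute value of the covariance, so the converse in Theorem 4 follows.

**Stationarity is needed.** Consider the matrices

$$\begin{aligned}
A_1&=\operatorname{diag}(2,2,0,0,1,1,0,0),\\
A_2&=\operatorname{diag}(2,1,2,1,0,0,0,0),\\
A_3&=\operatorname{diag}(0,0,2,2,0,0,1,1),
\end{aligned}$$

and put $\xi_i=A_i^{1/2}(\eta_1,\dots,\eta_8)^\top$, so that $H_{ij}=\operatorname{Tr}(A_iA_j)$. The matrices have the same spectrum, and the variables have the same law up to the order of their coordinates. Yet $\rho_{12}=\rho_{23}=3/5$ and $\rho_{13}=0$, while $2\arccos\sqrt{3/5}<\pi/2$.

**Remark 5 fails at four times.** The stationary sequence $\xi_t=(\eta_t,\eta_{t+1})$ has $R(1)=1/\sqrt2$ and $R(2)=R(3)=0$. The matrix $(R(i-j))_{i,j=1}^4$ has the eigenvalue $1-\sqrt2\cos(\pi/5)<0$.

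### 6.2 Examples for the pentagon inequality

The following families, indexed by $i\in\mathbb Z/5\mathbb Z$, realize the vertices of the hexagon.

| $\xi_i$ | $(a,b)$ |
|---|---|
| $\eta_i$ | $(0,0)$ |
| $(\eta_i,\eta_{i+1})$ | $(1/2,\,0)$ |
| $\sqrt2\cos(U+4\pi i/5)$ | $(\varphi^2/4,\,\tau^2/4)$ |
| $\eta_0$ | $(1,1)$ |
| $\sqrt2\cos(U+2\pi i/5)$ | $(\tau^2/4,\,\varphi^2/4)$ |
| $(\eta_i,\eta_{i+2})$ | $(0,\,1/2)$ |

Concatenating independent families adds their HSIC matrices, and multiplying a family by $t$ multiplies its matrix by $t^4$. Every point of the hexagon is therefore attained. The third family gives equality in (6) with $b>0$, so the constant $1+\sqrt5$ is optimal.

## 7 Conclusion

We have proved two sharp constraints on pairwise dependencies that hold for all kernels. The triangle inequality describes the dependencies at three points of a stationary process. The pentagon inequality gives the optimal constant in Horn's inequality for psd matrices, and it identifies the cyclically symmetric relative dependency hypotheses on five variables that no distribution can satisfy.

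Two questions remain open here. We have not described all valid inequalities for five variables when the weights have no symmetry. Also, our sharpness statements for radial kernels use vectors of growing dimension, so stronger inequalities may hold for those kernels in a fixed dimension.

## Appendix A. Detailed Derivations for the Pentagon Inequality

### A.1 Proof of Lemma 12

The symbol $[ijkl]$ is unchanged by rotating or reversing the word, and by applying a symmetry of the pentagon to its letters. A word with a repeated letter is identified by translating that letter to $0$ and, if necessary, negating all letters. A word with four distinct letters is identified by its two pairs of letters in opposite positions. These pairs are a side and a diagonal of the pentagon for $r_1$, two sides for $r_2$, and two diagonals for $r_3$.

Summing $\operatorname{Tr}(A_0N_0A_jA_k)=0$ over the symmetries gives the relation

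$$E_{jk}:\qquad(1+\lambda)[00jk]-[01jk]-[04jk]+\varphi[02jk]+\varphi[03jk]=0.$$

We use ten of these relations, with the following terms.

| $jk$ | $[00jk]$ | $[01jk]$ | $[04jk]$ | $[02jk]$ | $[03jk]$ |
|---|---|---|---|---|---|
| 10 | $e_1$ | $e_2$ | $p_1$ | $p_3$ | $p_4$ |
| 11 | $e_2$ | $e_1$ | $p_3$ | $p_1$ | $p_4$ |
| 20 | $d_1$ | $p_3$ | $p_4$ | $d_2$ | $p_2$ |
| 22 | $d_2$ | $p_3$ | $p_2$ | $d_1$ | $p_4$ |
| 23 | $p_2$ | $r_3$ | $r_1$ | $p_4$ | $q_4$ |
| 24 | $p_4$ | $r_3$ | $q_4$ | $p_2$ | $r_1$ |
| 13 | $p_4$ | $p_4$ | $r_2$ | $r_2$ | $q_2$ |
| 12 | $p_3$ | $p_1$ | $r_1$ | $q_3$ | $r_2$ |
| 14 | $p_1$ | $p_3$ | $q_3$ | $r_1$ | $r_2$ |
| 02 | $d_1$ | $q_3$ | $q_4$ | $q_1$ | $q_2$ |

The sum and the difference of $E_{10}$ and $E_{11}$ are (a) and (b). The sum and the difference of $E_{20}$ and $E_{22}$ are (c) and (d). The difference of $E_{23}$ and $E_{24}$ gives $q_4-r_1=\nu(p_2-p_4)$, and hence (e). Finally, (f) is $E_{13}$, (g) is the sum of $E_{12}$ and $E_{14}$, and (h) is $E_{02}$. ∎

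### A.2 Cases of equality

Both kinds of block have $Q=0$, and $Q$ is additive over direct sums.

Conversely, suppose that $Q(A)=0$ and $A\ne0$. After normalization, $A$ is a minimizer with $\lambda=0$. By (9) and (b), $w=0$, $p_1=p_3$ and $e_1=e_2$. Then (7) forces equality in (8), so $2q_2=q=d_2+p_2$. The squared norms behind these four equalities in the proof of Lemma 11 all vanish. Thus, for all $i\neq j$,

$$A_i(A_i-A_j)A_j=0,\qquad A_i(A_{i+2}-A_{i-2})A_i=0,\tag{10}$$

and $A_i$ commutes with $A_{i+2}+A_{i-2}$.

By the first relation in (10), eigenvectors of $A_i$ and $A_j$ with different nonzero eigenvalues are orthogonal. For $s>0$, let $V_s$ be the span of the $s$-eigenspaces of the five matrices. These spaces are mutually orthogonal, each $A_i$ acts on $V_s$ as $s$ times a projection, and all $A_i$ vanish on the orthogonal complement of their sum. By (5), every direct summand has $Q=0$. We may therefore assume that the $A_i$ are projections $P_i$. The remaining relations become

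$$(P_{i+2}+P_{i-2})P_i=2P_iP_{i+2}P_i=2P_iP_{i-2}P_i.\tag{11}$$

Suppose that some $P_iP_{i+2}$ is nonzero, say $P_0P_2\neq0$. Take a unit eigenvector $u_0$ of $P_0P_2P_0$ with eigenvalue $\cos^2\alpha$, where $0\le\alpha<\pi/2$. Define $u_{k+1}=P_{2k+2}u_k/\cos\alpha$. Induction with (11) shows that $u_k$ is a unit vector in the range of $P_{2k}$, and that

$$P_{2k}u_{k+1}=(\cos\alpha)\,u_k,\qquad u_{k+2}+u_k=(2\cos\alpha)\,u_{k+1}.$$

If $\alpha=0$, then $u_0$ spans a summand $(1,1,1,1,1)$, which has $Q>0$. Hence $\alpha>0$, and the vectors $u_k$ rotate through the angle $\alpha$ in a fixed plane. On that plane, $P_{2k}$ is the projection onto the line through $u_k$. The plane is therefore a direct summand. Since $P_{10}=P_0$, we have $u_5=\pm u_0$, so $\alpha$ is $\pi/5$ or $2\pi/5$. The first value gives $Q>0$, and the second gives the pentagon block.

After all such planes are removed, $P_iP_{i+2}=0$ for every $i$. The relation $A_iN_i=0$ now reads $P_i=P_i(P_{i-1}+P_{i+1})$. Thus

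$$P_1P_0P_4=(P_1-P_1P_2)P_4=0,\qquad P_1P_0=P_1P_0(P_1+P_4)=P_1P_0P_1.$$

So $P_1P_0$ is symmetric, and $P_0$ commutes with $P_1$. By cyclic symmetry all five projections commute. In a common eigenbasis, each coordinate gives five values in $\{0,1\}$ with no two nonadjacent ones and no isolated one. Such a tuple is zero or an edge. ∎
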